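\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Optimal Acceleration of Randomized Block-Diagonal Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gradient methods that split the coordinates at random among $K$ parallel tasks in every round and precondition with the corresponding diagonal blocks. Mendler-D\"unner and Lucchi showed that $O((K/\lambda)\log(1/\varepsilon))$ rounds suffice for a quadratic objective, where $\lambda\le1$ is the smallest eigenvalue of the expected preconditioned Hessian. We give a method with the same order of work per round that needs only $O(\sqrt{(\Lambda+\omega)/\lambda}\,\log(1/\varepsilon))$ rounds. Here $\Lambda\le K$ is the largest eigenvalue and $\omega\le1/\lambda$ is a second-moment parameter. Up to an absolute constant, this improves the earlier bound by a factor of at least $\sqrt K$ for every Hessian. It also improves on the accelerated bounds known for independently sampled blocks, replacing the product $\Lambda\omega$ by a sum. The result extends to smooth strongly convex functions and to generalized linear models. A matching lower bound for span methods shows that the dependence on $K$, $\lambda$, $\omega$, the condition number and the accuracy is optimal.
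\end{abstract}

\section{Introduction}

Our subject is the parallel solution of the smooth convex problem
\begin{equation}
\min_{x\in\R^n} f(x)
\label{eq:obj}
\end{equation}
by $K\ge2$ cores that share their memory. A block-separable method gives each core a subset of the coordinates. Each core minimizes a quadratic model of $f$ over its own coordinates, and the $K$ results are combined into one update. We call this a \emph{round}, and we ask how many rounds are needed to reduce the suboptimality by a factor $\varepsilon$.

With shared memory, the coordinates can be dealt out anew in every round. \citet{syscd} found that such \emph{repartitioning} pays off in practice, and \citet{ml20} gave it a convergence theory. Their main theorem concerns a quadratic with Hessian $H$. It states that, with step size $1/K$, the expected suboptimality contracts at the rate $1-\rho$, where
\begin{equation}
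\rho=\frac{\lambda}{K},\qquad \lambda=\lambda_{\min}\big(\E[H_\cP^{-1}]H\big),
\label{eq:ml}
\end{equation}
and $H_\cP$ is the block-diagonal part of $H$ for a random partitioning $\cP$.

This rate explains why repartitioning can be much faster than a fixed partitioning. However, it shows no benefit from parallelism: a \emph{single} core that minimizes over one random block per round has the same guarantee \citep{sdna,gr15}. With momentum, that single core has an even better one \citep{tu17}.

In this work we determine what the $K$ cores can achieve. We give a method with two levels of momentum whose round complexity is of order
\begin{equation}
\Big(\sqrt{\frac{\Lambda}{\lambda}}+\frac1K\sqrt{\frac{\nu}{\rho}}\,\Big)\log\frac1\varepsilon .
\label{eq:headline}
\end{equation}
Here $\Lambda=\lambda_{\max}(\E[H_\cP^{-1}]H)$, and $\nu\in[K,1/\rho]$ is the second-moment parameter of \citet{tu17}. The first term is the classical bound for conjugate gradients with the dense preconditioner $\E[H_\cP^{-1}]$. The second is the bound for the accelerated single-core method, divided by $K$. The speedup is therefore linear until the deterministic term takes over. For $\nu\le K^2$, the factor $1/\rho$ implied by \eqref{eq:ml} drops to $O(1/\sqrt\rho)$.

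We extend this bound beyond quadratics. We also prove that, given $K$, $\rho$ and $\nu$, no choice of step sizes, momentum terms or subspace searches improves on it in the worst case.

\section{Background}

We first review the rates known for randomized block methods. Table~\ref{tab} lists them for quadratics, in terms of $\lambda$, $\Lambda$ and $\omega:=\nu/K$. These parameters always satisfy $\lambda\le1\le\Lambda\le K$ and $1\le\omega\le1/\lambda$.

\subsection{Randomized Block Methods}

Exact minimization over one random block is analyzed by \citet{sdna}, and by \citet{gr15} as a case of sketch-and-project. \citet{tu17} and \citet{ghrs18} accelerate it to $O(\sqrt{\nu/\rho}\log(1/\varepsilon))$ steps. Later work such as \citet{kpp} bounds these parameters by the spectrum of the matrix, after a random rotation and a regularization of the blocks. Our question is complementary: we take the blocks as given and ask for the best rate they allow.

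Parallel versions without momentum are due to \citet{psn} and \citet{rt20}. Their analyses use $K$ \emph{independent} blocks. Such blocks overlap, so the tasks are no longer separable. \citet{psn} also define a non-overlapping sampling, but their convergence theorem assumes independence.

\subsection{Mini-Batch Acceleration}

For a quadratic, $K$ independent blocks form a mini-batch for a stochastic least-squares problem whose sample losses share a minimizer \citep{rt20}. Two kinds of accelerated bounds are known for such problems.

The method of \citet{jain18}, in the mini-batch form of \citet{mass}, depends on the product of two condition numbers, which here are of order $\Lambda/\lambda$ and $\omega$. The bounds of \citet{ws21} and, for classical momentum, of \citet{gd26} show a linear speedup over the \emph{unaccelerated} serial method and do not profit from a small $\omega$. Neither kind dominates the other. Up to a constant, our bound is never larger than any entry of Table~\ref{tab}. Section~\ref{sec:separable} gives an example where it is smaller than all of them by a factor of order $\sqrt K$.

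\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Blocks in a round & Rounds$/\log(1/\varepsilon)$\\
\midrule
\citet{ml20} & partitioning & $K/\lambda$\\
\citet{sdna,gr15} & one & $K/\lambda$\\
\citet{tu17,ghrs18} & one & $K\sqrt{\omega/\lambda}$\\
\citet{psn} & $K$ independent & $\Lambda/\lambda$\\
\citet{mass} & $K$ independent & $\sqrt{\Lambda\omega/\lambda}$\\
\citet{ws21,gd26} & $K$ independent & $1/\lambda+\sqrt{K/\lambda}$\\
\midrule
Theorem~\ref{thm:quad} & partitioning & $\sqrt{(\Lambda+\omega)/\lambda}$\\
\bottomrule
\end{tabular}
\caption{Bounds for quadratics, without constant factors. Results stated for stochastic gradient methods are translated into block parameters. \citet{gd26} have $\log(1/(\rho\varepsilon))$ in place of $\log(1/\varepsilon)$.}
\label{tab}
\end{table}

\section{Method}

The method uses a fixed matrix $Q\succ0$ that models the curvature of $f$. For a quadratic, $Q$ is the Hessian.

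\subsection{Notation}

Let $[n]=\{1,\dots,n\}$ and $\|x\|_J^2=x^\top Jx$, and let $f^\star$ be the minimum of $f$. For $S\subseteq[n]$, we write $Q_S^{-1}$ for the inverse of the principal submatrix of $Q$ on $S$, padded with zeros to size $n\times n$. We set $Q_\emptyset^{-1}=0$.

\begin{definition}[Random partitioning]
A partitioning $\cP=(\cP_1,\dots,\cP_K)$ is a list of disjoint sets with union $[n]$. In the \emph{balanced} scheme, $K$ divides $n$ and $\cP$ is uniform among the partitionings with blocks of equal size. In the \emph{i.i.d.} scheme, every index picks its block uniformly and independently.
\end{definition}

Our theorems hold for both schemes. Different rounds use independent partitionings. The block-diagonal preconditioner is $Q_\cP^{-1}:=\sum_kQ_{\cP_k}^{-1}$, and core $k$ applies its $k$-th term.

\subsection{Spectral Parameters}

Factor $Q=V^\top V$ with $V$ square. Then $P_S:=VQ_S^{-1}V^\top$ is the orthogonal projection onto the span of the columns of $V$ indexed by $S$. Put
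\[
\Pi:=\sum_{k=1}^KP_{\cP_k},\qquad G:=\E\,\Pi=K\,\E P_{\cP_1}.
\]
The matrix $G$ is positive definite and similar to $\E[Q_\cP^{-1}]Q$. Let $\lambda$ and $\Lambda$ be its smallest and largest eigenvalues. Let $\omega$ be the smallest number such that
\begin{equation}
\E\big[P_{\cP_1}G^{-1}P_{\cP_1}\big]\preceq\omega\,\E P_{\cP_1}.
\label{eq:omega}
\end{equation}
The three numbers do not depend on the choice of $V$, and $K\omega$ is the parameter $\nu$ of \citet{tu17}. We have
\begin{equation}
\lambda\le1\le\Lambda\le K,\qquad 1\le\omega\le1/\lambda .
\label{eq:ranges}
\end{equation}
The first chain holds because $\Pi\preceq KI$ and $\Pi$ has trace $n$. Taking traces in \eqref{eq:omega} gives $\omega\ge1$, and $G^{-1}\preceq I/\lambda$ gives $\omega\le1/\lambda$.

\subsection{Two-Level Momentum}

Algorithm~\ref{alg} spends $T$ rounds on each search direction and then takes a Nesterov step along it. Given a condition number $\kappa\ge1$, which equals $1$ for quadratics, its parameters are
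\begin{equation}
T=\lfloor\min\{\Lambda,\omega\}\rfloor,\quad
\eta=\frac1{8\Lambda},\quad
\mu=\frac{\lambda T^2}{72\kappa\Lambda},\quad
\theta=\frac{T}{120}\sqrt{\frac{\lambda}{\kappa\max\{\Lambda,\omega\}}}.
\label{eq:params}
\end{equation}
By \eqref{eq:ranges},
\begin{equation}
1\le T\le\Lambda,\qquad \lambda T^2\le\Lambda,\qquad
\frac{\omega}{T+1}\le\frac{\max\{\Lambda,\omega\}}{\Lambda}.
\label{eq:T}
\end{equation}

\begin{algorithm}[t]
\caption{Accelerated repartitioning for \eqref{eq:obj}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $Q$, a starting point $x_0=z_0$, and the parameters \eqref{eq:params}
\FOR{$s=0,1,2,\dots$}
\STATE $y\leftarrow(x_s+\theta z_s)/(1+\theta)$, \quad $u_0\leftarrow0$, \quad $u_1\leftarrow0$
\FOR{$j=1$ \textbf{to} $T$}
\STATE draw a new random partitioning $\cP$
\STATE $u_{j+1}\leftarrow2u_j-u_{j-1}-\eta\,Q_\cP^{-1}\big(Qu_j+j\nabla f(y)\big)$ \hfill (one round)
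\ENDFOR
\STATE $\Delta x\leftarrow u_{T+1}/(T+1)$
\STATE $x_{s+1}\leftarrow y+\frac13\Delta x$, \quad $z_{s+1}\leftarrow(1-\theta)z_s+\theta y+\frac\theta\mu\Delta x$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A round costs one block solve per core, one product with $Q$ and a constant number of vector operations. There is also one gradient evaluation every $T$ rounds. Exact parameter values are not needed: the analysis applies to any lower bound for $\lambda$ and upper bounds for $\Lambda$ and $\omega$ that satisfy \eqref{eq:ranges}. In particular, one may always use $\Lambda=K$ and $\omega=1/\lambda$.

Both loops have known origins. The inner one is a randomized Chebyshev recursion of the second kind, and multiplying the error by the iteration count is a device of \citet{fb15}. The outer one and its Lyapunov function follow \citet{nesterov12} and \citet{tu17}. A deterministic Chebyshev loop inside an accelerated method was used for decentralized optimization by \citet{scaman17}. Here the purpose of the inner loop is to reduce the noise.

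\section{Convergence Analysis}
\label{sec:conv}

We begin with quadratics, where the comparison with \eqref{eq:ml} is direct. We then treat smooth convex functions and generalized linear models (GLMs). The proofs are in Appendix~\ref{app:conv}.

\subsection{Quadratic Functions}

Let
\begin{equation}
f(x)=\tfrac12x^\top Hx-c^\top x,\qquad H\succ0.
\label{eq:quad}
\end{equation}

\begin{theorem}
\label{thm:quad}
Let $f$ be given by \eqref{eq:quad}, and let $Q=H$ and $\kappa=1$. After $t=sT$ rounds, Algorithm~\ref{alg} satisfies
\[
\E[f(x_s)-f^\star]\le2\exp\Big(-\frac t{120}\sqrt{\frac{\lambda}{\max\{\Lambda,\omega\}}}\,\Big)\,[f(x_0)-f^\star].
\]
\end{theorem}

This is \eqref{eq:headline}. By \eqref{eq:ranges}, the square root is at least $\min\{\sqrt\rho,K\rho\}\ge\sqrt K\rho$. We have not optimized the constant $120$.

The proof rests on two lemmas. The first shows that the blocks of a partitioning, although dependent, reduce the variance almost as well as independent blocks do.

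\begin{lemma}
\label{lem:var}
For every vector $v$ and every $J\succeq0$,
\begin{equation}
\E\|(\Pi-G)v\|_J^2\le\frac{K^2}{K-1}\,\E\|(P_{\cP_1}-G/K)v\|_J^2 .
\label{eq:var}
\end{equation}
Consequently $\E(\Pi-G)^2\preceq G(KI-G)/(K-1)$, and
\begin{equation}
\E\|(\Pi-G)v\|^2\le2\|v\|_G^2,\qquad \E\|(\Pi-G)v\|_{G^{-1}}^2\le2\omega\|v\|_G^2 .
\label{eq:var2}
\end{equation}
\end{lemma}

The analysis behind \eqref{eq:ml} uses only $\Pi\preceq KI$, which gives a variance bound that is $K-1$ times larger. Lemma~\ref{lem:var} therefore sharpens \eqref{eq:ml} even without momentum. The following is a counterpart for partitionings of the theorem of \citet{psn}.

\begin{corollary}
\label{cor:plain}
Let $f$ be given by \eqref{eq:quad}, let $Q=H$, and put $L=\Lambda+\frac{K-\Lambda}{K-1}\le\min\{K,\Lambda+1\}$. The iteration $x_{t+1}=x_t-\frac1LQ_\cP^{-1}\nabla f(x_t)$ with repartitioning satisfies $\E[f(x_t)-f^\star]\le(1-\lambda/L)^t[f(x_0)-f^\star]$.
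\end{corollary}

The second lemma describes the inner loop as a new random preconditioner. It holds for any differentiable $f$, which we write as $f(x)=F(Vx)$.

\begin{lemma}
\label{lem:inner}
There is a deterministic symmetric matrix $R\succeq\frac{\lambda T^2}{72\Lambda}I$ with the following property. For every $y$, the vectors $g=\nabla F(Vy)$ and $h=-V\Delta x$ satisfy
\[
\E h=Rg,\qquad \E\|h\|^2\le3\|g\|_R^2,\qquad
\E\|h\|_{R^{-1}}^2\le\Big(4+\frac{54\,\omega}{T+1}\Big)\|g\|_R^2 .
\]
\end{lemma}

This explains why a sum replaces the product $\Lambda\omega$. The inner loop costs $T$ rounds and raises the smallest eigenvalue by a factor of order $T^2$, so for an accelerated outer loop it is free. At the same time it divides $\omega$ by $T$. The first bound in \eqref{eq:var2} keeps the loop stable for $T$ as large as $\Lambda$.

For $K$ independent blocks, \eqref{eq:var} holds with the factor $K$. Theorem~\ref{thm:quad} thus holds in that setting too, where to our knowledge it is also new.

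\subsection{Smooth Convex Functions}

For a general objective we measure curvature relative to $Q$.

\begin{assumption}
\label{ass}
The function $f$ is differentiable, and for all $x,d\in\R^n$,
\[
\tfrac1{2\kappa}\|d\|_Q^2\le f(x+d)-f(x)-\nabla f(x)^\top d\le\tfrac12\|d\|_Q^2 .
\]
\end{assumption}

\begin{theorem}
\label{thm:general}
Under Assumption~\ref{ass}, after $t=sT$ rounds Algorithm~\ref{alg} satisfies
\[
\E[f(x_s)-f^\star]\le2\exp\Big(-\frac t{120}\sqrt{\frac{\lambda}{\kappa\max\{\Lambda,\omega\}}}\,\Big)\,[f(x_0)-f^\star].
\]
\end{theorem}

\subsection{Generalized Linear Models}

Let $f(x)=\ell(Ax)$ with $A\in\R^{m\times n}$, where $\ell$ is $\gamma_\ell$-smooth and $\mu_\ell$-strongly convex. Take $V=\sqrt{\gamma_\ell}A$, $Q=V^\top V$ and $\kappa=\gamma_\ell/\mu_\ell$, and use pseudo-inverses for singular blocks. The matrices $P_S$ and $G$ are now $m\times m$. In this notation, the GLM theorem of \citet{ml20} gives the rate $1-\lambda/(\kappa K)$. It is informative exactly when $A$ has rank $m$. If instead $A$ has rank $n$, Theorem~\ref{thm:general} applies directly with a square factor of $Q$.

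\begin{corollary}
\label{cor:glm}
If $A$ has rank $m$, the bound of Theorem~\ref{thm:general} holds for $f(x)=\ell(Ax)$, with $\omega$ replaced by $\max\{1,\omega\}$ there and in \eqref{eq:params}.
\end{corollary}

The earlier GLM theorem requires only the Polyak--\L{}ojasiewicz inequality in place of strong convexity. Under that weaker hypothesis, the proof of Corollary~\ref{cor:plain} gives the rate $1-\lambda/(\kappa L)$.

\section{Effect of Acceleration}

We now evaluate the parameters for the two kinds of matrices that serve as examples in \citet{ml20}.

\subsection{Uniform Correlations}

Up to scaling, a positive definite matrix with equal diagonal entries and equal off-diagonal entries has the form
\begin{equation}
Q=I+\gamma\,uu^\top,\qquad u=\one/\sqrt n,\qquad\gamma>-1 .
\label{eq:uniform}
\end{equation}

\begin{lemma}
\label{lem:uniform}
Let $Q$ be given by \eqref{eq:uniform} and let $V=Q^{1/2}$. Then $u$ is an eigenvector of $G$. As $n\to\infty$ with $K$ and $\gamma$ fixed, its eigenvalue tends to $g_\gamma:=K(1+\gamma)/(K+\gamma)$, the other eigenvalues tend to $1$, and $\limsup\omega\le1+1/K$.
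\end{lemma}

The proof is in Appendix~\ref{app:uniform}. The value $g_\gamma$ ranges over $(0,K)$. For large $n$, and omitting the factor $\log(1/\varepsilon)$, the rate \eqref{eq:ml} gives $K/\min\{1,g_\gamma\}$ rounds. Theorem~\ref{thm:quad} gives $O(\sqrt{\max\{g_\gamma,1/g_\gamma\}})$. For strong positive correlations $K$ becomes $\sqrt K$, and for negative correlations the factor $K$ disappears.

\subsection{Separable Data}
\label{sec:separable}

Consider the i.i.d.\ scheme and a matrix that is a direct sum. Then $\lambda$ is the minimum, and $\Lambda$ and $\omega$ are the maxima, of the values for the summands. Take the summand $\big(\begin{smallmatrix}1&\alpha\\\alpha&1\end{smallmatrix}\big)$ with $\alpha\to1$. In the basis $(1,\pm1)/\sqrt2$ we have $P_S\to\diag(\one[S\ne\emptyset],\one[|S|=2])$. Hence $G\to\diag(2-1/K,\,1/K)$ and $\omega\to K$.

Add two large summands of the form \eqref{eq:uniform}, one with $g_\gamma=(K+1)/2$ and one with $g_\gamma=K^{-2}$. The sum has $\lambda\asymp K^{-2}$ and $\Lambda\asymp\omega\asymp K$. The rate \eqref{eq:ml} gives $K^3$ rounds, and the best earlier entries of Table~\ref{tab} give $K^2$. Theorem~\ref{thm:quad} gives $K^{3/2}$.

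\section{Performance Limits}

Finally, we show that the block solves cannot be combined in a substantially better way. Let $f$ be given by \eqref{eq:quad}, and let $\cP^0,\cP^1,\dots$ be the random partitionings.

\begin{definition}[Span method]
Put $\cX_0=\{0\}$ and
\[
\cX_{t+1}=\cX_t+\sum_{k=1}^KQ_{\cP_k^t}^{-1}\big(\R c+H\cX_t+Q\cX_t\big),
\]
where all sums are sums of subspaces. A \emph{span method} is one whose output after $t$ rounds lies in $\cX_t$.
\end{definition}

Such a method may solve for any number of right-hand sides in a round and weight each block separately. It may also choose all coefficients with hindsight. The class contains Algorithm~\ref{alg} started at $0$, and the iteration of \citet{ml20} with any line search or momentum.

\begin{theorem}
\label{thm:lower}
Let $K\ge2$, $\kappa\ge1$, $2\le\omega_0\le1/\lambda_0$ and $t\ge1$. For either scheme there are a dimension $n$, a matrix $Q\succ0$ with $\lambda\ge\lambda_0$ and $\omega\le\omega_0$, and a quadratic \eqref{eq:quad} with $Q/\kappa\preceq H\preceq Q$ and $c\ne0$, such that with probability at least $0.99$,
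\[
\min_{x\in\cX_t}f(x)-f^\star\ge\frac14\exp\Big(-2048\,t\sqrt{\frac{\lambda_0}{\kappa\max\{K,\omega_0\}}}\,\Big)\,[f(0)-f^\star].
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\Lambda\le K$, Theorems~\ref{thm:general} and~\ref{thm:lower} match. For $\varepsilon\le1/8$, the worst-case number of rounds that span methods need to reach expected relative error $\varepsilon$ on this class is
\[
\Theta\Big(\sqrt{\frac{\kappa\,(K+\omega_0)}{\lambda_0}}\,\log\frac1\varepsilon\Big).
\]
The choice $\omega_0=1/\lambda_0$ puts no restriction on $\omega$. For quadratics with $Q=H$, and in terms of the rate $\rho\le1/(2K)$ of \eqref{eq:ml} alone, the optimal complexity is therefore
\[
\Theta\Big(\Big(\frac1{\sqrt\rho}+\frac1{K\rho}\Big)\log\frac1\varepsilon\Big).
\]

\section{Conclusion}

Repartitioning with two levels of momentum is $K$ times faster than the guarantee for accelerated serial block descent, until it reaches the square root of the condition number of the expected preconditioned matrix. Given $K$, $\lambda$, $\omega$ and $\kappa$, this is optimal for span methods up to absolute constants.

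Our results assume a fixed model $Q$ and exact block solves. The lower bound does not cover methods that modify the block matrices or reuse blocks from earlier rounds, and it does not prescribe $\Lambda$. The constants are conservative, and we have not tested the method experimentally.

\appendix

\section{Convergence Proofs for Section~\ref{sec:conv}}
\label{app:conv}

We work in the variable $Vx$ and write $f(x)=F(Vx)$. Assumption~\ref{ass} says that $F$ is $1$-smooth and $1/\kappa$-strongly convex in the Euclidean norm. Since $\nabla f(x)=V^\top\nabla F(Vx)$, we have
\begin{equation}
VQ_\cP^{-1}\nabla f(x)=\Pi\,\nabla F(Vx),\qquad VQ_\cP^{-1}Q=\Pi V .
\label{eq:change}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:var}}

We first show that every real function $\phi$ of a set with $\E\phi(\cP_1)=0$ satisfies
\begin{equation}
\E[\phi(\cP_1)\phi(\cP_2)]\le(K-1)^{-2}\,\E\phi(\cP_1)^2 .
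\label{eq:cov}
\end{equation}

In the i.i.d.\ scheme, the functions
\[
\psi_U(S)=\prod_{i\in U}\frac{K\one[i\in S]-1}{\sqrt{K-1}},\qquad U\subseteq[n],
\]
form an orthonormal basis for the law of $\cP_1$. The indices are independent, and no index lies in two blocks. Hence $\E[\psi_U(\cP_1)\psi_{U'}(\cP_2)]$ equals $(-1/(K-1))^{|U|}$ if $U=U'$, and $0$ otherwise. For $U\ne\emptyset$ this is at most $(K-1)^{-2}$. Expanding $\phi$ in this basis gives \eqref{eq:cov}.

In the balanced scheme, put $m=n/K$. The pair $(\cP_1,\cP_2)$ is a uniformly random directed edge of the Kneser graph, which joins disjoint $m$-subsets of $[n]$. The adjacency matrix of this graph has the eigenvalues $(-1)^j\binom{n-m-j}{m-j}$ for $0\le j\le m$, where the space belonging to $j=0$ consists of the constants \citep{lovasz}. After division by the degree $\binom{n-m}{m}$, the eigenvalues on functions of mean zero are
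\[
(-1)^j\prod_{i=0}^{j-1}\frac{m-i}{n-m-i},\qquad 1\le j\le m .
\]
Each factor lies in $(0,1/(K-1)]$. So each of these eigenvalues is at most $(K-1)^{-2}$, and \eqref{eq:cov} follows.

Now apply \eqref{eq:cov} to each coordinate of $J^{1/2}(P_S-G/K)v$. The blocks are exchangeable, so \eqref{eq:var} holds with the factor $K+K(K-1)(K-1)^{-2}=K^2/(K-1)$.

For $J=I$, use $\E(P_{\cP_1}-G/K)^2=G/K-G^2/K^2$. For $J=G^{-1}$, the expectation on the right of \eqref{eq:var} is at most $\E\|P_{\cP_1}v\|^2_{G^{-1}}\le\omega\|v\|_G^2/K$. Together with $K/(K-1)\le2$, these give the remaining claims. \qed

\subsection{Proof of Corollary~\ref{cor:plain}}

By Lemma~\ref{lem:var}, $\E\Pi^2\preceq(KG+(K-2)G^2)/(K-1)\preceq LG$. Put $g=\nabla F(Vx_t)$. Conditionally on $x_t$, smoothness and \eqref{eq:change} give
\[
\E f(x_{t+1})\le f(x_t)-\frac1L\|g\|_G^2+\frac1{2L^2}\E\|\Pi g\|^2\le f(x_t)-\frac{\lambda}{2L}\|g\|^2 .
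\]
The Polyak--\L{}ojasiewicz inequality $\|g\|^2\ge\frac2\kappa(f(x_t)-f^\star)$ turns this into a contraction by $1-\lambda/(\kappa L)$. For \eqref{eq:quad} with $Q=H$, it holds with $\kappa=1$. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}

Let $N=T+1$. Define polynomials by $p_0=0$, $p_1=1$ and $p_{j+1}(a)=(2-a)p_j(a)-p_{j-1}(a)$, and put $r=1-p_N/N$.

\paragraph{Scalar estimates.}
We claim that for $0<a\le1/8$,
\begin{align}
&|p_j(a)|\le j,\qquad a\,p_j(a)^2\le\tfrac{32}{31},\label{eq:s1}\\
&a\sum_{j=1}^Tp_j(a)^2\le\tfrac{64}{31}N\,r(a),\label{eq:s2}\\
&\min\{\tfrac13,\tfrac19aT^2\}\le r(a)\le2.\label{eq:s3}
\end{align}
Write $a=2-2\cos\varphi$ with $0<\varphi<1$. Then $p_j(a)=\sin(j\varphi)/\sin\varphi$ and $\sin^2\varphi=a(1-a/4)\ge\frac{31}{32}a$. This gives \eqref{eq:s1} and $r(a)\le2$.

Let $\mathcal K=\{-T,-T+2,\dots,T\}$, a set of $N$ integers. Since $p_N(a)=\sum_{k\in\mathcal K}\cos(k\varphi)$,
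\begin{equation}
Nr(a)=\sum_{k\in\mathcal K}(1-\cos k\varphi)=4\sum_{k\in\mathcal K,\,k>0}\sin^2\frac{k\varphi}2 .
\label{eq:r}
\end{equation}
Let $1\le j\le T$. If $j\in\mathcal K$, we use $\sin^2(j\varphi)\le4\sin^2(j\varphi/2)$. Otherwise $j\pm1\in\mathcal K$, and we use
\[
\sin^2(j\varphi)\le2\sin^2\frac{(j-1)\varphi}2+2\sin^2\frac{(j+1)\varphi}2 .
\]
After summing over $j$, each positive $k\in\mathcal K$ has weight at most $8$. Hence $\sum_{j=1}^T\sin^2(j\varphi)\le2Nr(a)$, which gives \eqref{eq:s2}.

For \eqref{eq:s3}, suppose first that $N\varphi\le2$. We have $1-\cos\vartheta\ge\vartheta^2/3$ for $|\vartheta|\le2$, and the mean of $k^2$ over $\mathcal K$ is $T(T+2)/3$. So \eqref{eq:r} gives $r(a)\ge T^2\varphi^2/9\ge T^2a/9$. If $N\varphi>2$, then $\sin\varphi\ge\frac34\varphi$ gives $|p_N(a)|/N\le\frac23$, and so $r(a)\ge\frac13$.

\paragraph{The mean.}
Put $w_j=Vu_j+jg$, so that $w_0=0$, $w_1=g$ and $h=g-w_N/N$. Let $\Pi_j$ be the matrix $\Pi$ of the $j$-th inner round, and let $\xi_j=(\Pi_j-G)w_j$. By \eqref{eq:change},
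\[
w_{j+1}=(2I-\eta G)w_j-w_{j-1}-\eta\xi_j .
\]
With $U_j:=p_j(\eta G)$, induction gives
\begin{equation}
w_j=U_jg-\eta\sum_{i=1}^{j-1}U_{j-i}\,\xi_i .
\label{eq:duhamel}
\end{equation}
The $\xi_i$ are martingale differences, because $\Pi_i$ is independent of the earlier rounds. Hence $\E h=Rg$ with $R:=r(\eta G)$. The spectrum of $\eta G$ lies in $(0,1/8]$. By \eqref{eq:s3} and $\lambda T^2\le\Lambda$,
\begin{equation}
\frac{\lambda T^2}{72\Lambda}I\preceq R\preceq2I,\qquad R^{-1}\preceq3I+\frac9{\eta T^2}G^{-1}.
\label{eq:R}
\end{equation}

\paragraph{Stability.}
Let $D=\sum_{j=1}^T\E\|w_j\|_G^2$. By \eqref{eq:var2},
\begin{equation}
\sum_{i=1}^T\E\|\xi_i\|^2\le2D,\qquad\sum_{i=1}^T\E\|\xi_i\|_{G^{-1}}^2\le2\omega D .
\label{eq:noise}
\end{equation}
The terms of \eqref{eq:duhamel} are orthogonal in expectation. We bound the first by \eqref{eq:s2} and the others by \eqref{eq:s1}. Using $\eta T\le1/8$, we get
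\[
D\le\frac{64N}{31\eta}\|g\|_R^2+\eta^2\cdot\frac{32}{31\eta}\cdot T\cdot2D
\le\frac{64N}{31\eta}\|g\|_R^2+\frac8{31}D .
\]
Thus $D\le\frac{3N}\eta\|g\|_R^2$.

\paragraph{Second moments.}
By \eqref{eq:duhamel}, $h-Rg=\frac\eta N\sum_{i=1}^TU_{N-i}\xi_i$. Each $U_{N-i}$ commutes with $G$ and has norm at most $T$. So \eqref{eq:noise} and the bound on $D$ give
\[
\E\|h-Rg\|^2\le\frac{6\eta T^2}N\|g\|_R^2\le\frac34\|g\|_R^2,\qquad
\E\|h-Rg\|_{G^{-1}}^2\le\frac{6\eta T^2\omega}N\|g\|_R^2 .
\]
Adding the contribution of the mean and using \eqref{eq:R}, we conclude that
\[
\E\|h\|^2\le\Big(2+\frac34\Big)\|g\|_R^2,\qquad
\E\|h\|_{R^{-1}}^2\le\Big(1+\frac94+\frac{54\omega}N\Big)\|g\|_R^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Theorems~\ref{thm:quad} and~\ref{thm:general}}

Theorem~\ref{thm:quad} is the case $\kappa=1$ of Theorem~\ref{thm:general}. Write $x,y,z,x_+,z_+$ for the images under $V$ of $x_s,y,z_s,x_{s+1},z_{s+1}$. Let $x^\star$ minimize $F$, and put $\|\cdot\|_*=\|\cdot\|_{R^{-1}}$. Since $R\succeq\kappa\mu I$, the function $F$ is $\mu$-strongly convex in this norm. Also $\theta<1$ by \eqref{eq:T}. Define
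\[
\Phi_s=F(x)-f^\star+\frac\mu2\|z-x^\star\|_*^2 .
\]
We condition on the first $s$ outer iterations. As $x_+=y-h/3$, smoothness and Lemma~\ref{lem:inner} give
\begin{equation}
\E F(x_+)\le F(y)-\tfrac13\|g\|_R^2+\tfrac1{18}\E\|h\|^2\le F(y)-\tfrac16\|g\|_R^2 .
\label{eq:descent}
\end{equation}
Let $v=(1-\theta)(z-x^\star)+\theta(y-x^\star)$. Then $z_+-x^\star=v-\frac\theta\mu h$, and $\E h=Rg$ gives
\begin{equation}
\frac\mu2\E\|z_+-x^\star\|_*^2=\frac\mu2\|v\|_*^2-\theta g^\top v+\frac{\theta^2}{2\mu}\E\|h\|_*^2 .
\label{eq:z}
\end{equation}
We bound the three terms on the right. By convexity,
\[
\|v\|_*^2\le(1-\theta)\|z-x^\star\|_*^2+\theta\|y-x^\star\|_*^2 .
\]
The definition of $y$ gives $\theta(z-y)=y-x$, so $\theta v=\theta(y-x^\star)+(1-\theta)(y-x)$. Strong convexity then yields
\[
-\theta g^\top v\le\theta\Big(f^\star-F(y)-\frac\mu2\|y-x^\star\|_*^2\Big)+(1-\theta)\big(F(x)-F(y)\big).
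\]
Finally, $\theta^2/\mu=\Lambda/(200\max\{\Lambda,\omega\})$. By Lemma~\ref{lem:inner} and \eqref{eq:T}, the last term of \eqref{eq:z} is at most $\frac{58}{400}\|g\|_R^2\le\frac16\|g\|_R^2$.

Adding \eqref{eq:descent} and \eqref{eq:z} now gives $\E\Phi_{s+1}\le(1-\theta)\Phi_s$. Strong convexity gives $\Phi_0\le2(f(x_0)-f^\star)$, and the theorem follows from $(1-\theta)^s\le e^{-\theta t/T}$. \qed

\subsection{Proof of Corollary~\ref{cor:glm}}

With pseudo-inverses, $P_S$ is still the orthogonal projection onto the span of the columns indexed by $S$. Hence \eqref{eq:change} and Lemma~\ref{lem:var} remain valid. The function $F(v)=\ell(v/\sqrt{\gamma_\ell})$ is $1$-smooth and $1/\kappa$-strongly convex. Since $V$ maps onto $\R^m$, the minimum of $F$ is $f^\star$, and $\Pi$ is positive definite with trace at least $m$. So $\lambda>0$ and $\Lambda\ge1$, and as before $\omega\le1/\lambda$.

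The proofs above use \eqref{eq:ranges} only through \eqref{eq:T}. If $\omega\ge1$, then \eqref{eq:T} holds as before. If $\omega$ is replaced by $1$, then $T=1$ and \eqref{eq:T} is immediate. \qed

\section{Spectral Analysis: Proof of Lemma~\ref{lem:uniform}}
\label{app:uniform}

The matrix $G$ commutes with all permutation matrices and has trace $n$. So it has an eigenvalue $g$ on $u$ and the eigenvalue $(n-g)/(n-1)$ on $u^\perp$. Let $P=P_{\cP_1}$ and $\sigma=|\cP_1|/n$. Then
\[
u^\top Pu=\frac{(1+\gamma)\sigma}{1+\gamma\sigma}\in[0,1].
\]
Since $\sigma\to1/K$ in probability, $u^\top Pu\to g_\gamma/K$ in $L^1$. Hence $g\to g_\gamma$.

It follows that $G^{-1}\preceq(1+o(1))I+uu^\top/g$. Moreover $Puu^\top P\preceq(u^\top Pu)P$. Therefore
\[
\E[PG^{-1}P]\preceq(1+1/K)\,\E P+o(1)I .
\]
The smallest eigenvalue of $\E P=G/K$ stays bounded away from zero, which gives the claim on $\omega$. \qed

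\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $\beta$ be the exponential factor in the theorem. We first show that every \emph{fixed} choice of coefficients fails on some instance. We then merge finitely many instances into one that defeats all choices at once.

The first step adapts two known tools. One is polynomial approximation, as applied to randomized methods by \citet{as16}. The other is the tridiagonal chain of \citet{nesterov04}, with random progress counted as in \citet{lz18}. Until Section~\ref{app:merge} we use the i.i.d.\ scheme.

\subsection{Instances and Words}

An \emph{instance} is a triple $\cC=(V,B,b)$, where $V$ is invertible, $I/\kappa\preceq B\preceq I$ and $b\ne0$. It defines $Q=V^\top V$, $H=V^\top BV$ and $c=V^\top b$, so that
\[
f(x)-f^\star=\tfrac12\|Vx-B^{-1}b\|_B^2 .
\]
We call it \emph{admissible} if $\lambda>\lambda_0$ and $\omega<\omega_0$.

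By induction, $V\cX_t$ is spanned by the \emph{words}
\[
P_{\cP^{\tau_j}_{k_j}}B^{\sigma_j}\cdots P_{\cP^{\tau_2}_{k_2}}B^{\sigma_2}P_{\cP^{\tau_1}_{k_1}}b,
\qquad j\ge1,\quad 0\le\tau_1<\dots<\tau_j<t,\quad k_i\in[K],\quad\sigma_i\in\{0,1\}.
\]
They are indexed by a finite set $\mathcal W$ that depends only on $K$ and $t$. For a deterministic $a\in\R^{\mathcal W}$, let $v_a$ be the combination of the words with coefficients $a$. Put
\[
\err_\cC(a)=\frac{\E\|v_a-B^{-1}b\|_B^2}{\|B^{-1}b\|_B^2}.
\]
The next two subsections show that
\begin{equation}
\sup_{\cC\text{ admissible}}\err_\cC(a)\ge\beta\qquad\text{for every }a\in\R^{\mathcal W}.
\label{eq:oblivious}
\end{equation}

\subsection{The Dependence on $K$}

Take the matrices of Lemma~\ref{lem:uniform} with $b=u$, and let $g$ be the eigenvalue of $G$ on $u$. Since $\lambda_0<1$ and $\omega_0\ge2$, the lemma shows that admissible instances realize a dense set of values $g\in(\lambda_0,K)$.

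Let $y$ be the affine function of $g$ that equals $\lambda_0/\kappa$ at $g=\lambda_0$ and $K$ at $g=K$. Then $g/\kappa\le y\le g$ on this interval, so we may take $B=(y/g)I$.

The projections in a word come from different rounds, so they are independent with mean $G/K$. A word with $j$ projections and $i\le j-1$ factors $B$ therefore has mean
\[
K^{-j}g^{\,j-1-i}y^{\,i+1}B^{-1}b .
\]
Since $g$ is affine in $y$, we get $B^{-1}b-\E v_a=p(y)B^{-1}b$. Here $p$ is a polynomial of degree at most $t$ with $p(0)=1$, and it is the same for all these instances. By Jensen's inequality, $\err_\cC(a)\ge p(y)^2$.

Put $\chi=\kappa K/\lambda_0\ge4$. By Chebyshev's extremal theorem, every such polynomial satisfies $\max_{[K/\chi,K]}|p|\ge\big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\big)^t$. We also have
\begin{equation}
\frac{\sqrt\chi-1}{\sqrt\chi+1}\ge e^{-4/\sqrt\chi}\qquad\text{for all }\chi\ge4 .
\label{eq:zeta}
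\end{equation}
Hence $\sup_\cC\err_\cC(a)\ge\exp(-8t\sqrt{\lambda_0/(\kappa K)})$. If $\omega_0\le6400$, then $\max\{K,\omega_0\}\le3200K$, and \eqref{eq:oblivious} follows. It also follows if $\omega_0\le K$.

\subsection{The Dependence on $\omega$}

Now let $\omega_0>\max\{6400,K\}$. We build a chain in which each link is hidden behind a group of nearly dependent columns. A block can work on a link only if it receives a suitable part of that group.

\paragraph{The chain.}
Put $\chi=4\kappa/(\omega_0\lambda_0)\ge4\kappa$ and $\zeta=\frac{\sqrt\chi-1}{\sqrt\chi+1}$. For an integer $d\ge\chi$, let $C=(\zeta^{|i-j|})_{i,j\in[d]}$. The eigenvalues of this Toeplitz matrix lie in $[\chi^{-1/2},\chi^{1/2}]$, the range of its symbol. Its inverse is tridiagonal, with
\begin{equation}
x^\top C^{-1}x=x_1^2+\frac1{1-\zeta^2}\sum_{i=2}^d(x_i-\zeta x_{i-1})^2 .
\label{eq:kms}
\end{equation}
Define $H'=\chi^{-1/2}C^{-1}$, $Q'=H'+\frac{\kappa-1}\chi I$ and $c'=(1,0,\dots,0)^\top$. Then
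\[
Q'/\kappa\preceq H'\preceq Q',\qquad(\kappa/\chi)I\preceq Q'\preceq2I .
\]
We need two further facts.

(i) \emph{If $x$ is supported on the first $j<d$ coordinates, then $\|x-H'^{-1}c'\|_{H'}^2\ge\zeta^{2j}\|H'^{-1}c'\|_{H'}^2$.} This is trivial for $j=0$. For $j\ge1$, split $C$ into blocks after index $j$. The leading block of $C^{-1}$ has the inverse $C_{11}-C_{12}C_{22}^{-1}C_{21}$. So the smallest possible ratio of the two squared norms is the top left entry of $C_{12}C_{22}^{-1}C_{21}$. This entry is $\zeta^{2j}$, because the first row of $C_{12}$ is $\zeta^j$ times the first row of $C_{22}$.

(ii) \emph{If $x$ is supported on an interval of length $j$, then $\|x\|^2\le4j^2\|x\|_{Q'}^2$.} For $j=d$ this follows from $d\ge\chi$. For $j<d$, the reversal symmetry of $C$ lets us assume that the interval avoids index $1$. Each $x_i$ is then a combination of at most $j$ differences $x_k-\zeta x_{k-1}$, with coefficients in $[0,1]$. By \eqref{eq:kms}, the squares of these differences sum to at most $(1+\zeta)^2\|x\|_{H'}^2\le4\|x\|_{Q'}^2$. The Cauchy--Schwarz inequality gives the claim.

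\paragraph{Hiding the links.}
Let $q_j=1-(1-1/K)^j$ and $\delta=128/\omega_0<1/50$. Choose the integer $r\ge2$ with $K^{1-r}\le\delta<K^{2-r}$. Let $m$ be the smallest integer with $K^{2-r}q_m>\delta$. Then $m\ge2$ and $q_m\le2q_{m-1}$. So $p:=K^{1-r}q_m$ satisfies
\begin{equation}
128/\omega_0<Kp\le256/\omega_0,\qquad p\le1/50,\qquad Kp\le q_m .
\label{eq:p}
\end{equation}
We work in an orthogonal sum $\mathcal E\oplus\bigoplus_{l=1}^d(\mathcal F_l\oplus\mathcal F_l')$, whose parts have dimensions $d$, $r-1$ and $m-1$. Let $V'=(e_1,\dots,e_d)$ be a basis of $\mathcal E$ with Gram matrix $Q'$. Let $s_{l,1},\dots,s_{l,r}\in\mathcal F_l$ and $s'_{l,1},\dots,s'_{l,m}\in\mathcal F'_l$ be the vertices of regular simplices centered at the origin.

For $\epsilon>0$, the columns of $V$ come in $d$ groups. Group $l$ consists of
\[
s_{l,i}+\epsilon e_l\quad(1\le i<r)\qquad\text{and the \emph{clones}}\qquad s_{l,r}+\epsilon e_l+\epsilon^2s'_{l,j}\quad(1\le j\le m).
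\]
These $d(r-1+m)$ vectors span the space, so $V$ is invertible. Define $B$ on $\mathcal E$ by $V'^\top BV'=H'$, and let $B=I$ on $\mathcal E^\perp$. Define $b\in\mathcal E$ by $V'^\top b=c'$.

A set $S$ \emph{captures} group $l$ if it contains the first $r-1$ columns of the group and at least one clone. Let $S'\subseteq[d]$ be the set of captured groups. A given block captures each group independently with probability $p$.

We claim that, as $\epsilon\to0$, the matrix $P_S$ converges to the projection onto the orthogonal sum of the following spaces:
\begin{itemize}
\item in $\mathcal E$, the span of the $e_l$ with $l\in S'$;
\item in each $\mathcal F_l$, the span of the vertices $s_{l,i}$ that occur in columns from $S$;
\item in each $\mathcal F'_l$, the span of the differences $s'_{l,j}-s'_{l,j'}$ of clones in $S$.
\end{itemize}
To see this, change the basis of the span of $S$. In each group, keep one of the clones in $S$, if there is one, and replace the others by their differences from it divided by $\epsilon^2$. In each captured group, add the first $r-1$ columns to the kept clone and divide by $r\epsilon$, which gives $e_l+O(\epsilon)$. Any $r-1$ of the vertices $s_{l,i}$ are linearly independent. So the new basis converges to a basis of the stated space, which proves the claim.

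The quantities $\lambda$, $\omega$ and $\err_\cC(a)$ are continuous functions of the projections wherever $G\succ0$. It therefore suffices to bound them for the limiting projections.

\paragraph{Admissibility.}
We treat the orthogonal parts separately. On $\mathcal F_l$, ignoring all clones but the first can only decrease $G$. The resulting matrix commutes with the symmetries of the simplex, so it is a multiple of the identity. Its trace is at least $r-1$, because the ranges of the $K$ projections together span $\mathcal F_l$. Hence $G\succeq I$ on $\mathcal F_l$.

On $\mathcal F'_l$, the matrix $G$ is again a multiple of the identity. Its trace is the expected number of clones that share a block with an earlier clone. This number is $\sum_{j=1}^{m-1}q_j\ge(m-1)q_m/2$, by concavity of $j\mapsto q_j$. With \eqref{eq:p}, the parts $\mathcal F_l$ and $\mathcal F_l'$ therefore have $\lambda\ge Kp/2>64/\omega_0>\lambda_0$ and $\omega\le1/\lambda<\omega_0$.

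On $\mathcal E$, we have $P_S=V'YV'^\top$ with $Y=(Q')_{S'}^{-1}$. Take $S=\cP_1$. From $Q'\preceq2I$ we get $\bar Y:=\E Y\succeq\frac p2I$. So this part has $\lambda\ge Kp\kappa/(2\chi)>16\lambda_0$.

Since $Q'$ is tridiagonal, $Y$ is block diagonal along the maximal intervals of $S'$. By (ii), a block of length $j$ has norm at most $4j^2$. A given index lies in a maximal interval of length $j$ with probability at most $jp^j$. Using $p\le1/50$, we get
\[
\E Y^2\preceq\Big(\sum_{j\ge1}16j^5p^j\Big)I\preceq32p\,I,
\qquad\text{so}\qquad
\E[Y\bar Y^{-1}Y]\preceq64I\preceq\frac{128}p\bar Y .
\]
Since $G=KV'\bar YV'^\top$ on $\mathcal E$, this part has $\omega\le128/(Kp)<\omega_0$. The instance is thus admissible for all small $\epsilon$.

\paragraph{Progress along the chain.}
In the limit, all words lie in $\mathcal E$. In the basis $V'$, they arise from $c'$ by applying $H'$, $Q'$ and the matrices $Y$.

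Define $N_0=0$. Let $N_{\tau+1}-N_\tau$ be the largest $j\le d-N_\tau$ such that a single block of $\cP^\tau$ captures all the groups $N_\tau+1,\dots,N_\tau+j$. The words built from the first $\tau$ rounds are supported on the first $N_\tau$ coordinates. This follows by induction: $c'$ and the products of such words with $H'$ or $Q'$ are supported on the first $N_\tau+1$ coordinates, and $Y$ acts within the maximal intervals of $S'$ and vanishes outside $S'$.

Given the past, the increment is at least $j\ge1$ with probability at most $Kp^j$. Hence $\E N_t\le2Kpt$. By (i) and Jensen's inequality, the limiting error is at least
\[
\E\big[\zeta^{2N_t}\one[N_t<d]\big]\ge\zeta^{4Kpt}-\zeta^{2d}.
\]
By \eqref{eq:zeta} and \eqref{eq:p}, $\zeta^{4Kpt}\ge\exp(-2048\,t\sqrt{\lambda_0/(\kappa\omega_0)})=\beta$. Letting $d\to\infty$ completes the proof of \eqref{eq:oblivious}.

\subsection{One Instance for All Coefficients}
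\label{app:merge}

\paragraph{A finite mixture.}
Each error function has the form $\err_\cC(a)=\|M_\cC a-y_\cC\|^2$ for some matrix $M_\cC$ and vector $y_\cC$. By \eqref{eq:oblivious}, the closed sets $Z_\cC=\{a:\err_\cC(a)\le\beta/2\}$ have empty intersection over the admissible $\cC$.

Let $\mathcal N=\bigcap_\cC\ker M_\cC$. Every $Z_\cC$ is invariant under translation by $\mathcal N$. Finitely many of the kernels already intersect in $\mathcal N$, and the corresponding sets $Z_\cC\cap\mathcal N^\perp$ have a compact intersection. By compactness, there are admissible instances $\cC_1,\dots,\cC_J$ with $\max_j\err_{\cC_j}(a)>\beta/2$ for all $a$.

The convex set $\{z\in\R^J:\exists a\ \forall j,\ z_j\ge\err_{\cC_j}(a)\}$ is therefore disjoint from $(-\infty,\beta/2]^J$. A separating hyperplane gives weights $\alpha_j\ge0$ with sum $1$ such that
\begin{equation}
\sum_{j=1}^J\alpha_j\err_{\cC_j}(a)\ge\beta/2\qquad\text{for all }a .
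\label{eq:mixture}
\end{equation}
We discard the instances of weight zero.

\paragraph{Replication.}
Let $N$ be a large multiple of $K$. Form the direct sum of $N$ copies of each $\cC_j$, scaling $b$ in each copy so that $\|B^{-1}b\|_B^2=\alpha_j/N$. We now allow either scheme.

The \emph{pattern} of a copy is the list of the block labels of its coordinates in the $t$ rounds. Each $\cC_j$ has finitely many possible patterns. In the i.i.d.\ scheme, the patterns of any two copies are independent and uniform. In the balanced scheme this holds in the limit $N\to\infty$, since two copies involve a bounded number of coordinates. This has two consequences.

First, the parameters $\lambda$ and $\omega$ of each summand converge to their i.i.d.\ values. So the direct sum has $\lambda>\lambda_0$ and $\omega<\omega_0$ for large $N$.

Second, Chebyshev's inequality shows that for large $N$ the following event has probability at least $0.99$: for every $j$, each pattern occurs among the copies of $\cC_j$ with at least half its uniform frequency. Words act on the summands separately, and the error on a copy depends only on $a$ and the pattern. On this event, \eqref{eq:mixture} gives, simultaneously for all $a\in\R^{\mathcal W}$,
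\[
\frac{\|v_a-B^{-1}b\|_B^2}{\|B^{-1}b\|_B^2}\ge\frac12\sum_{j}\alpha_j\err_{\cC_j}(a)\ge\frac\beta4 .
\]
Every element of $V\cX_t$ is of the form $v_a$, so this proves Theorem~\ref{thm:lower}. \qed

\end{document}
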